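# A short proof of Akgül's pivot bound for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akgül proved that his sequential primal simplex algorithm, which starts from a path basis, solves an $n\times n$ assignment problem, $n\ge2$, in at most $\frac12n(n+3)-4$ pivots. We give a short, self-contained proof. It uses one invariant: the potentials become dual feasible for the current subproblem when they are lowered by a common amount on a certain subtree. We also recover his bounds of $n-1$ on nondegenerate pivots and $\frac12(n-2)(n+1)$ on consecutive degenerate pivots, and his running times $O(n^3)$ and $O(n^2\log n+nm)$ for a graph with $m$ edges. Two explicit cost matrices show that the three pivot bounds are attained.

*Keywords.* Assignment problem, network simplex method, Dantzig's rule, strongly feasible trees.

## Introduction

The assignment problem is highly degenerate, so a bound for the primal simplex method must account for many pivots that leave the cost unchanged. The strongly feasible trees of Cunningham [4] and of Barr, Glover and Klingman [3] prevent cycling. Hung [8] obtained a pivot bound that is polynomial in the input length, and Orlin [10] obtained one that is independent of the costs. On the dual side, Balinski [2] reached $O(n^2)$ pivots by following the degrees of the source nodes in the basis tree.

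Akgül [1] gave a primal algorithm that adds the nodes one at a time and reoptimizes by Dantzig's rule. His main theorem bounds the number of pivots by $\frac12n(n+3)-4$. The decisive fact, which is due to him, is that no potential changes twice during one reoptimization. He proves it by a simultaneous induction on five assertions [1, Lemma 2.3]. These concern the sizes of the successive violations, the fundamental cycles, and the edges between the sets moved by earlier pivots.

Quadratic bounds are also known for other pivot rules. The cost operator algorithms of Srinivasan and Thompson [14] alter the costs to make the initial basis optimal and then restore them parametrically. Sokkalingam, Sharma and Ahuja [13] put penalties on the edges and pivot on a cycle of minimum cost-to-penalty ratio. In greater generality, Orlin [11] gave a polynomial primal network simplex algorithm, and Sanità [12] showed that polynomial pivot sequences exist on all 0/1-polytopes.

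Here we prove Akgül's results for his own algorithm, with his constants and with arbitrary tie-breaking. Instead of comparing a pivot with its predecessors, we exhibit a dual feasible vector that the pivot *does not change*. This reduces the five-part induction to the identity (2) below, and the same lemma handles the addition of a source and of a sink. We need no ordering of the successive violations, no classification of co-tree edges, and no auxiliary costs or penalties. The proof of the main theorem ends with Theorem 2.3; the rest of the paper recovers the other results of [1].

The idea of carrying a dual feasible vector is an old one. Ours changes between pivots as in the Hungarian method [9], and it can be read as a parametric dual solution in the sense of [6,14]. In spirit, [13,14] are the closest work, together with the known connection between Dantzig's rule and Dijkstra's algorithm [15]. The description of the bases by degrees comes from [2,3]. Our contribution is the short analysis of Akgül's algorithm.

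## 1. Preliminaries

Let $G$ be a bipartite graph with sources $u_1,\dots,u_n$ and sinks $v_1,\dots,v_n$, where $n\ge2$. Each of its $m$ edges $e$ is directed from a source, its *tail*, to a sink, its *head*, and has a real cost $c_e$. The assignment problem is to minimize $cx$ over flows $x\ge0$ in which each source sends one unit and each sink receives one unit.

As in [1], the initial basis is the path
$$T_0:\quad u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_n,\ v_n,$$
with unit flow on the edges $(u_i,v_i)$. Any missing edge of $T_0$ is added to $G$ with a cost exceeding $2n$ times the largest original $|c_e|$. An optimal matching then uses an added edge only if the original graph has no perfect matching.

A basis is a spanning tree $T$. It determines a flow $x$ supported on $T$, and it is *feasible* if $x\ge0$. It also determines, up to a constant, *potentials* $y$ with $y_v-y_u=c_e$ for all $e=(u,v)\in T$. For any vector $y$ on the nodes, the *violation* of $e=(u,v)$ is $y_v-y_u-c_e$, and $e$ is *violated* if this number is positive. We call $y$ *dual feasible on* a subgraph $H$ if it violates no edge of $H$. A feasible tree whose potentials are dual feasible on $G$ is optimal.

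For a node set $R$, let $\chi_R$ be its indicator vector. An edge *enters* $R$ if only its head is in $R$, and *leaves* $R$ if only its tail is in $R$.

Put $r=u_1$. We call a spanning tree *strongly feasible* if $r$ has degree 1 and all other sources have degree 2. The path $T_0$ is an example. The following standard fact justifies the name.

**Lemma 1.1.** *Let $f$ be an edge of a strongly feasible tree $T$, and let $X$ be the node set of the component of $T-f$ containing the tail of $f$. Then $x_f=1$ if $r\in X$, and $x_f=0$ otherwise. In particular, $T$ is feasible.*

**Proof.** If $X$ has $p$ sources and $q$ sinks, then $x_f=p-q$. The tree edges with tail in $X$ are $f$ and the $p+q-1$ edges of the component. Counting them by degrees gives $p+q=2p-\chi_X(r)$, so $p-q=\chi_X(r)$. □

Let $T$ be strongly feasible and let $e=(u,v)$ have violation $\varepsilon>0$. To *pivot on* $e$ is to replace $T$ by $T+e-f$, where $f$ is the first edge of the tree path from $u$ to $v$. Both $e$ and $f$ have tail $u$, so the new tree is strongly feasible. Its flow is obtained by sending $x_f$ units around the cycle of $T+e$ in the direction of $e$, and is nonnegative by Lemma 1.1. Thus $f$ passes the ratio test, and the exchange is a primal simplex pivot.

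The *cut-set* $X$ of the pivot is the node set of the component of $T-f$ containing $u$. It does not contain $v$, and the new potentials are
$$y'=y+\varepsilon\chi_X. \tag{1}$$
The cost falls by $\varepsilon x_f$. By Lemma 1.1, *the pivot is nondegenerate if and only if $r\in X$.*

## 2. The algorithm

Order the nodes along $T_0$, and let $G_a$ be the subgraph induced by $a$ and the nodes before it. Akgül's algorithm is as follows.

> Start with $T=T_0$. For $a=v_2,u_3,v_3,\dots,u_n,v_n$, perform *stage* $a$: while $G_a$ has a violated edge, pivot on a most violated edge of $G_a$.

Ties are broken arbitrarily. The stages $u_k$ and $v_k$ are the even and odd stages of [1]. We note one property of the order.

(P) *Until stage $a$ begins, the nodes before $a$ span a subtree of $T$, and the other edges of $T$ are the remaining edges of $T_0$, with their initial flows.*

Indeed, this holds for $T_0$, and each earlier pivot edge has both ends in the subtree, so its cycle has no other nodes.

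Let $T$ be a strongly feasible tree with potentials $y$. Call a node set $R$ *settled* for a subgraph $H$ if $R$ spans a subtree of $T$ and
$$y-\lambda\chi_R\ \text{ is dual feasible on } H \text{ for some }\lambda\ge0 .$$

**Lemma 2.1.** *Let $R$ be settled for $H$. Then every violated edge of $H$ enters $R$. If we pivot on a most violated edge of $H$, its cut-set $X$ is disjoint from $R$, and $R\cup X$ is settled for $H$ after the pivot.*

**Proof.** Subtracting $\lambda\chi_R$ from $y$ lowers the violation by $\lambda$ on edges entering $R$, raises it by $\lambda$ on edges leaving $R$, and changes no other violation. So every violated edge of $H$ enters $R$, and the violation $\varepsilon$ of the pivot edge $e=(u,v)$ is at most $\lambda$. It follows that $y-\varepsilon\chi_R$ is also dual feasible on $H$: on the edges entering $R$ because $\varepsilon$ is the largest violation, and on the others because $\varepsilon\le\lambda$.

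The departing edge $f$ has tail $u\notin R$, so the subtree on $R$ survives in $T-f$. It contains $v$, and hence is disjoint from $X$. In the new tree, $e$ joins the subtrees on $X$ and $R$ into one. Finally, (1) gives
$$y'-\varepsilon\chi_{R\cup X}=y-\varepsilon\chi_R, \tag{2}$$
and we have just seen that this vector is dual feasible on $H$. □

**Lemma 2.2.** *Stage $u_k$ has at most one pivot, which has tail $u_k$ and is degenerate. The pivot edges of stage $v_k$ have distinct tails, so there are at most $k$ of them, and at most one of these pivots is nondegenerate.*

**Proof.** When stage $a$ begins, no edge between nodes before $a$ is violated. For $a=v_2$ these edges are in $T_0$, and otherwise this is the stopping condition of the previous stage. Put
$$R=\{v_k\}\ \text{ if } a=v_k,\qquad R=\{\text{nodes before }u_k\}\ \text{ if } a=u_k .$$
In $G_a$, every edge at $a$ enters $R$ and no edge leaves $R$. Using (P) and a large $\lambda$, we see that $R$ is settled for $G_a$.

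By repeated use of Lemma 2.1, the cut-sets of the stage are disjoint from $R$ and from each other. Each contains the tail of its pivot edge, so these tails are distinct sources of $G_a$ outside $R$. At most one cut-set contains $r$, and none does if $a=u_k$, since then $r\in R$. □

**Theorem 2.3.** *For $n\ge2$, the algorithm reaches an optimal basis in at most $\frac12n(n+3)-4$ pivots, of which at most $n-1$ are nondegenerate.*

**Proof.** Every stage ends, by Lemma 2.2, and the last tree is optimal because $G_{v_n}=G$. When stage $v_2$ begins, the only possible co-tree edge of $G_{v_2}$ is $(r,v_2)$. A pivot on it leaves only the co-tree edge $(r,v_1)$, with violation $-\varepsilon$. So this stage has at most one pivot, and the total is at most
$$1+\sum_{k=3}^n(1+k)=\tfrac12n(n+3)-4 .$$
Only the stages $v_2,\dots,v_n$ can have nondegenerate pivots, at most one each. □

**Theorem 2.4.** *For $n\ge2$, the algorithm makes at most $\frac12(n-2)(n+1)$ consecutive degenerate pivots.*

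**Proof.** A pivot with tail $r$ is nondegenerate, so stage $v_2$ contributes nothing. Since $\sum_{k=3}^n(k-1)=\frac12(n-2)(n+1)$, it suffices to show that a run of degenerate pivots contains at most $k-1$ pivots from stages $u_k$ and $v_k$ together. This is clear from Lemma 2.2 if the run comes after a nondegenerate pivot of stage $v_k$.

Otherwise, by (P), the edge $(u_k,v_k)$ has flow 1 at every pivot of the run in stage $v_k$. A pivot edge with tail $u_k$ would enter the settled subtree, which contains $v_k$. Then $(u_k,v_k)$ would depart and the pivot would be nondegenerate. So only the tails $u_2,\dots,u_{k-1}$ are available. They give at most $k-2$ pivots, and stage $u_k$ adds at most one. □

## 3. Worst-case examples

In this section $G$ is complete bipartite and $c_{ij}$ is the cost of $(u_i,v_j)$. Let $T_k$ be the part of the tree in $G_{v_k}$ at the end of stage $v_k$. By (P), it is a strongly feasible tree of $G_{v_k}$. The matrices in [1] are built recursively. We use closed formulas for which $T_k$ is forced, however ties are broken.

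**Theorem 3.1.** *For every $n\ge2$, the costs $c_{ij}=ij$ attain both bounds of Theorem 2.3.*

**Proof.** We use the classical Monge exchange argument (see [7]). At the end of stage $a$, the tree cannot contain edges $(u_i,v_j)$ and $(u_p,v_q)$ of $G_a$ with $i<p$ and $j<q$. Otherwise dual feasibility of $(u_i,v_q)$ and $(u_p,v_j)$ would give $ij+pq\le iq+pj$, that is, $(p-i)(q-j)\le0$.

List the edges $(u_i,v_j)$ of $T_k$ by increasing $i$, and for equal $i$ by decreasing $j$. Then $j$ never increases, and it drops between the two edges at each of $u_2,\dots,u_k$. Since $1\le j\le k$, these $k-1$ drops force
$$T_k=\{(u_i,v_j):\ i,j\le k,\ \ i+j\in\{k+1,k+2\}\}.$$
In particular, $(r,v_k)$ joins the tree in stage $v_k$ for each $k\ge2$. This gives $n-1$ nondegenerate pivots.

Let $k\ge3$. Stage $u_k$ begins with the forbidden pair $(u_{k-1},v_1)$, $(u_k,v_{k-1})$ in the tree. So it makes its one pivot, which must replace $(u_k,v_{k-1})$ by $(u_k,v_1)$. At this point the tree contains none of the $k-1$ edges of $T_k$ with $i+j=k+2$. Together with $(r,v_k)$, they require $k$ pivots in stage $v_k$. Every stage therefore meets the bound used in Theorem 2.3. □

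**Theorem 3.2.** *For every $n\ge2$, the bound of Theorem 2.4 is attained by*
$$c_{ij}=\begin{cases}0,& j=1,\\ -(j-i)^2,& 2\le i\le j,\\ n^3,&\text{otherwise.}\end{cases}$$

**Proof.** For $i\ne j$, regard $c_{ij}$ as the length of an arc $i\to j$. A simple path or cycle that uses an arc of length $n^3$ has positive length. Every cycle uses one, since all other arcs go forward in the order $2,3,\dots,n,1$. As $c_{ii}=0$, the initial matching is optimal, and so every pivot is degenerate.

Contracting the matching edges $(u_i,v_i)$ turns $T_k$ into a tree on $\{1,\dots,k\}$ directed toward 1. By dual feasibility, a path from $i$ to 1 within this set has length at least $y_{v_1}-y_{v_i}$, with equality for the tree path. So the tree paths are shortest paths. The unique shortest path from $k$ is $k\to1$. For $2\le i<k$ it is $i\to k\to1$, because $(s+t)^2>s^2+t^2$ for $s,t>0$.

Hence the $k-2$ edges $(u_i,v_k)$, $2\le i<k$, join the tree in stage $v_k$. For $k\ge3$, stage $u_k$ begins with $y_{v_{k-1}}=y_{v_1}$. Then $(u_k,v_1)$ has violation $n^3$, and this stage also makes a pivot. In all there are at least $\sum_{k=3}^n(k-1)$ pivots, all degenerate. □

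## 4. Implementation and time complexity

We count arithmetic operations and comparisons at unit cost. As in [1], we keep one candidate edge per source in a priority queue. We use the following result of Fredman and Tarjan [5]: a Fibonacci heap with at most $n$ items supports insertion, finding a maximum and increasing a key in $O(1)$ amortized time, and deletion in $O(\log n)$ amortized time.

**Theorem 4.1.** *The algorithm can be implemented in $O(n^3)$ time with arrays and lists, and in $O(n^2\log n+nm)$ time with Fibonacci heaps.*

**Proof.** In each stage, start with the set $R$ of Lemma 2.2 and add each cut-set to it. At the start of the stage, hang $T$ from a node of $R$, using parent pointers and doubly linked lists of children. A pivot edge $(u,v)$ enters the subtree on $R$, which contains the top node. So the departing edge joins $u$ to its parent, and $X$ consists of $u$ and its descendants. The pivot makes $v$ the parent of $u$ and changes no other parent. Thus $T$, $y$ and $R$ are updated in $O(|X|)$ time, which sums to $O(n)$ over the stage.

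For each source of $G_a$ outside $R$, store an edge of $G_a$ of largest violation from that source into $R$. Its key is this violation, or $-\infty$ if there is no such edge. By Lemma 2.1, the largest key gives the next pivot edge if it is positive, and the stage is over if no key is positive.

A potential changes only at the moment its node joins $R$. So an edge entering $R$ keeps its violation until its tail joins $R$. After a pivot it therefore suffices to delete the sources of $X$ from the queue and to scan the edges of $G_a$ into the sinks of $X$, increasing keys where necessary. Each edge is scanned at most once in the stage, including the initialization.

A stage thus takes $O(n+m)$ time, plus $O(n)$ insertions, deletions and searches for a maximum, and $O(m)$ key increases. This is $O(n^2)$ with an array and $O(m+n\log n)$ with a Fibonacci heap. There are $2n-3$ stages. At the end, the matching is read from the tree in $O(n)$ time by Lemma 1.1. □
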